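# Tracking Alignment: A Short Convergence Proof for Zeroth-Order Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of the MeZO-A³dam paper [A] asserts that zeroth-order (ZO) Adam reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-4})$ steps when the Hessian has low local effective rank. We prove its inequality from four lemmas by following the inner product of the gradient and the momentum. There are two qualifications. First, a smoothing term $L^2\mu^2d$ must be added: a counterexample shows that the printed statement is false without it. Second, we obtain a dimension-independent value of the theorem's small constant $c_1$ only for horizons $T\lesssim d^2/\log^8d$, or when the Hessian bound holds on larger balls. Otherwise we need $c_1\lesssim r/d$, which falls short of the dimension-free claim.

## 1 Introduction

ZO methods fine-tune language models using loss values alone. Malladi et al. (2023) explained their success by replacing the dimension $d$ with an effective rank $r$ in the analysis of ZO-SGD. Theorem 4.1 of [A] extends this claim to Adam, with momentum, bias correction and a coordinatewise preconditioner.

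The proof in [A] uses fourteen lemmas, and three of its steps are invalid.

1. Lemma C.6 states $\mathbb E\|\langle x,u\rangle u\|^2=3\|x\|^2$. The value is $d\|x\|^2$ on the sphere of radius $\sqrt d$, and $(d+2)\|x\|^2$ for Gaussian $u$.
2. Lemma C.5 treats the local matrix $H(\theta_t)$ as independent of earlier directions, although they determine $\theta_t$.
3. Lemma C.11 uses $\Lambda H\Lambda\preceq\|\Lambda\|^2H$, which can fail when the matrices do not commute.

We therefore use no lemma of [A]. Our contributions are as follows.

- We give a short proof of the inequality, for every horizon and every adaptivity parameter $\delta$ (Theorem 1 and Table 1).
- We show that the smoothing term is necessary (Proposition 1).
- We show that $\delta$ of order $\sqrt d$ removes the preconditioner from the bound (Corollary 1).

Table 1: Admissible $c_1$ in the condition $1-\beta_1\le c_1\varepsilon^2$.

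| Hessian bound | Horizon | $c_1$ |
|---|---|---|
| Local, as in [A] | $T\lesssim d^2/\log^8d$ | $1$ |
| One matrix on $\mathbb R^d$ | any | $1$ |
| Local, as in [A] | any | $r/(r+d)$ |

## 2 Preliminary: Zeroth-Order Adam

Let $\mathcal L(\theta)=\frac1n\sum_i\mathcal L(\theta;z_i)$ on $\mathbb R^d$, with $d\ge2$. Step $t$ independently draws a minibatch $\mathcal B_t$ of $B$ i.i.d. samples and a direction $u_t$. As in the theory of [A], $u_t$ is uniform on the sphere of radius $\sqrt d$. Put

$$p_t(u)=\frac{\mathcal L(\theta_t+\mu u;\mathcal B_t)-\mathcal L(\theta_t-\mu u;\mathcal B_t)}{2\mu},\qquad g_t=p_t(u_t)\,u_t.$$

With coordinatewise operations, the update is

$$\hat m_t=\frac{1-\beta_1}{1-\beta_1^t}\sum_{j\le t}\beta_1^{t-j}g_j,\qquad
\hat v_t=\frac{v_t}{1-\beta_2^t},\qquad
\theta_{t+1}=\theta_t-\frac{\alpha\,\hat m_t}{\sqrt{\hat v_t}+\delta},$$

where $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$ and $v_0=0$. We fix $\beta_2=0.999$, as Algorithm 1 of [A] does. Any other fixed $\beta_2<1$ changes only the constants.

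We write $\mathbb E_t$ for expectation given the first $t-1$ steps, and $\|X\|_{L^k}=(\mathbb E\|X\|^k)^{1/k}$. The symbol $\lesssim$ hides absolute constants. We use three standard facts.

**Smoothing** (Flaxman et al., 2005). Let $f(\theta)$ be the average of $\mathcal L$ over the ball of radius $\mu\sqrt d$ about $\theta$. Then $\mathbb E_tg_t=\nabla f(\theta_t)$.

**Concentration** (Vershynin, 2018, Theorem 5.1.4). If $F$ is $1$-Lipschitz with mean zero on the sphere of radius $\sqrt d$, then $\|F(u)\|_{L^k}\lesssim\sqrt k$ for $k\ge2$.

**Martingale moments** (Huang et al., 2020, equation (4.5)). Martingale differences $D_j\in\mathbb R^d$ satisfy $\|\sum_jD_j\|_{L^k}^2\le(k-1)\sum_j\|D_j\|_{L^k}^2$ for $k\ge2$.

## 3 Alignment Matters in Zeroth-Order Momentum

The argument in [A] tries to show that $\hat m_t$ is close to the gradient. In high dimension it is not. For a linear loss with gradient $x$,

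$$\mathbb E\|\hat m_t-x\|^2\ge\tfrac12(1-\beta_1)(d-1)\|x\|^2.$$

Nevertheless $\mathbb E\langle x,\hat m_t\rangle=\|x\|^2$, and descent only needs this alignment.

For a general loss, alignment is lost through positive curvature along the step. The same curvature causes the error in the descent inequality, so one estimate controls both. A scalar inequality then accounts for the preconditioner.

## 4 Theory

We use the conditions of [A], read as its proof uses them. In particular, smoothness applies to the sample losses, and the matrix bounding the Hessian is positive semidefinite.

**(C-1)** Every sample loss is $L$-smooth, and $\mathcal L$ is twice differentiable and bounded below.

**(C-2)** For all $\theta$, $\|\nabla\mathcal L(\theta)\|\le G$ and $\mathbb E_z\|\nabla\mathcal L(\theta;z)-\nabla\mathcal L(\theta)\|^2\le\sigma^2$.

**(C-3)** There are constants $\gamma,\zeta\ge0$ with $\gamma\le v_{t,i}\le\zeta$ almost surely, for all $i$ and $t\le T$. Set $\kappa_\delta=(\sqrt\zeta+\delta)/(\sqrt\gamma+\delta)$.

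A coordinate of $u_1$ can be arbitrarily small. Hence $\gamma=0$ and $\kappa_\delta=1+\sqrt\zeta/\delta$.

Fix $r\ge1$. An *envelope* of a function on a set is a matrix $H$ that dominates its Hessian there and satisfies $0\preceq H\preceq LI$ and $\operatorname{Tr}H\le Lr$.

**Assumption 1 (Local Effective Rank).** For some $N\ge d$, almost surely, $\mathcal L$ has an envelope on the ball about each $\theta_t$ of radius

$$\frac{\alpha N}{\delta}\Big(\frac L2\mu\sqrt d+\max_i\|\nabla\mathcal L(\theta_t;z_i)\|\Big)+\mu\sqrt d.$$

Assumption 4.2 of [A] gives the case $N=d$. A global envelope permits every $N$.

Let $\Delta=f(\theta_1)-\inf f$, and let $R$ be uniform on $\{1,\dots,T\}$ and independent of the run.

**Theorem 1 (Convergence of ZO-Adam).** *There are absolute constants $c_0,C_0>0$ with the following property. Assume (C-1)–(C-3) and Assumption 1. Let $\beta_1\in[0,1)$, $\mu,\delta>0$, $0<c\le c_0$, and*

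$$\alpha=\frac{c(1-\beta_1)\delta}{\kappa_\delta Lr},\qquad T=\big\lceil(1-\beta_1)^{-2}\big\rceil.$$

*Put $\chi=0$ if $(1-\beta_1)N\ge C_0\log^4N$, and $\chi=d/r$ otherwise. Then*

$$\mathbb E\|\nabla\mathcal L(\theta_R)\|^2\lesssim(1-\beta_1)\left[\frac{\Delta\kappa_\delta Lr}{c}\Big(1+\frac{\kappa_\delta}{d}\Big)+(\kappa_\delta+\chi)\Big(G^2+\frac{\sigma^2}B\Big)\right]+L^2\mu^2d.$$

**On the Original Statement.** Fix $c$ and take $1-\beta_1\le c_1\varepsilon^2$ with $c_1\le1/(1+\chi)$. Theorem 1 gives

$$\mathbb E\|\nabla\mathcal L(\theta_R)\|^2\le\left[c_1\Delta\kappa_\delta Lr\Big(1+\frac{\sqrt\zeta}\delta\Big)+\kappa_\delta G^2+\frac{\kappa_\delta\sigma^2}B\right]O(\varepsilon^2)+O(L^2\mu^2d).$$

The bracket is at most the one in Theorem 4.1 of [A]. The appendix of [A] chooses $\mu=1/((d+8)\sqrt T)$, for which the last term is $O(L^2\varepsilon^4/d)$. Its theorem statement asks only for $\mu\lesssim d^{-3/2}$, and that is insufficient.

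**Proposition 1 (The Smoothing Term Is Necessary).** *For all $d\ge2$ and $\mu>0$ there are a loss and a starting point with the following properties. The hypotheses of Theorem 1 hold for all sufficiently small $1-\beta_1$, with $N=d$, $r=\kappa_\delta=1$, $\sigma=0$ and an absolute constant $L$. Yet $\|\nabla\mathcal L(\theta_t)\|^2=\mu^2d$ for every $t$.*

**On Dependency of $d$.** For $N=d$, we have $\chi=0$ whenever $T\le d^2/(C_0^2\log^8d)$. In particular, $\chi$ is bounded by an absolute constant throughout $T\le d$, which contains the regime that [A] identifies for fine-tuning. The factor $\kappa_\delta$ can also depend on $d$. Scaling $\delta$ removes it.

**Corollary 1 (Weak Adaptivity).** *Replace (C-3) by the conditions that every sample loss is $G$-Lipschitz and $\delta\ge G\sqrt d$. Then Theorem 1 holds with $\kappa_\delta$ replaced by $1$ in both the stepsize and the bound.*

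## 5 Conclusion

Tracking alignment reduces the convergence of ZO-Adam to one curvature estimate and one scalar inequality. This proves the corrected inequality of [A] for every horizon. We leave open whether $c_1$ can be independent of $d$ when $N=d$ and $T\gg d^2/\log^8d$.

# Appendix

## A Related Work

**Analyses of Adam and Momentum.** The error recursion in Lemma B.2(a) is that of Guo et al. (2021) and Li et al. (2023). It is the basis of the proof in [A], whereas here it only controls remainders. The inner product of gradient and momentum appears in the first-order analyses of Gadat et al. (2018) and Défossez et al. (2020). We combine it with a one-sided, local trace bound.

**ZO Optimization under Low Effective Rank.** Replacing $d$ by a trace is due to Malladi et al. (2023) and Yue et al. (2023). Zhang et al. (2024) use a global two-sided envelope, and Akiyama (2026) uses a pointwise trace-norm bound. Neither of those two analyses includes momentum. Applying spherical concentration to the two-point estimator follows Shamir (2017).

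**Adaptive ZO Methods.** Shu et al. (2025) obtain bounds that depend on $d$. Dbouk et al. (2026) observe that the second moments of ZO-Adam are nearly equal across coordinates, and analyze a scalar variant. Song et al. (2026) study linear stability with a frozen preconditioner that commutes with the Hessian.

## B Proof of Theorem 1 and Corollary 1

Take $\kappa=\kappa_\delta$ for the theorem and $\kappa=1$ for the corollary. Assume $c\le1/2$, and abbreviate

$$\beta=\beta_1,\quad\eta=1-\beta,\quad a=\frac\alpha\delta=\frac{c\eta}{\kappa Lr},\quad\omega=\frac\kappa d,\quad\nu=L\mu\sqrt d,\quad\Sigma^2=G^2+\frac{\sigma^2}B.$$

By averaging, $f$ is $L$-smooth, $\|\nabla f\|\le G$ and $\|\nabla f-\nabla\mathcal L\|\le\nu$. It therefore suffices to bound

$$S=\mathbb E\|\nabla_R\|^2,\qquad\text{where }\nabla_t=\nabla f(\theta_t).$$

With $\eta_t=\eta/(1-\beta^t)$, $K_t=1+\sqrt{\hat v_t}/\delta$ and $\hat m_0=\hat v_0=0$, the algorithm reads

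$$\hat m_t=(1-\eta_t)\hat m_{t-1}+\eta_tg_t,\qquad q_t=\hat m_t/K_t,\qquad\theta_{t+1}=\theta_t-aq_t.$$

Here $\eta_1=1$ and $\eta\le\eta_t\le\eta+1/t$. Since $T\ge\eta^{-2}$, we have $\mathbb E\eta_R^2\lesssim\eta^2$, and hence $\mathbb E\eta_R\lesssim\eta$.

The weights $w_{tj}=\eta_t\beta^{t-j}$, $j\le t$, sum to one. Put $b_t=\sum_jw_{tj}\mathbb E\|\nabla_j\|^2$. Exchanging the order of summation gives

$$\sum_{t\le T}(1-\beta^t)b_t=\sum_{j\le T}(1-\beta^{T-j+1})\,\mathbb E\|\nabla_j\|^2.$$

On each side, the terms with a power of $\beta$ total at most $G^2/\eta$. Thus

$$|\mathbb Eb_R-S|\le\eta G^2.\tag{1}$$

**Lemma B.1 (Estimator).** *Let $\ell_t=\|\nabla\mathcal L(\theta_t;\mathcal B_t)\|+\nu$. For unit vectors $e$ and $k\ge2$, with expectation over $u_t$ only,*

$$\|\langle g_t,e\rangle\|_{L^4}\lesssim\ell_t,\qquad\|g_t\|_{L^k}\lesssim\sqrt{kd}\,\ell_t.\tag{2}$$

*Moreover, either $\|\nabla\mathcal L(\theta_t)\|\le65\nu$ almost surely for all $t\le T$, or almost surely for all $t\le T$,*

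$$\mathbb E_t\ell_t^2\le4\Sigma^2,\qquad\ell_t\le\Gamma:=66\,\delta\sqrt{\omega(1+\omega)}.\tag{3}$$

*Proof.* The function $p_t$ is odd, and it is $\ell_t$-Lipschitz on the ball of radius $\sqrt d$. Apply concentration to $p_t$ and to $\langle\cdot,e\rangle$, and use Cauchy–Schwarz. This gives (2).

If $\nu>G$, the first alternative holds. Otherwise (C-2) gives the first part of (3). For the corollary, $\ell_t\le2G\le2\delta\sqrt\omega$ gives the second part.

For the theorem, (C-3) and continuity give $(1-\beta_2)p_t(u)^2\langle u,e_1\rangle^2\le\zeta$ for every $u$ on the sphere. Write $\xi=\nabla\mathcal L(\theta_t;\mathcal B_t)$. Let $u$ bisect the angle between $\xi$ and the nearer of $\pm e_1$. Then

$$|\langle u,e_1\rangle|\ge\sqrt{d/2},\qquad p_t(u)\ge\langle\xi,u\rangle-\tfrac12L\mu d\ge\sqrt{d/2}\,(\|\xi\|-\nu).$$

Hence $\|\xi\|\le64\sqrt\zeta/d+\nu$. If $\nu>\sqrt\zeta/d$, averaging over the minibatch gives the first alternative. Otherwise $\ell_t\le66\sqrt\zeta/d\le66\delta\omega$. □

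The first alternative already implies the conclusion, so assume (3) from now on.

**Lemma B.2 (Momentum).** *Let $U=S+\eta d\Sigma^2$ and $\epsilon_t=\hat m_t-\nabla_t$. Then*

*(a) $\mathbb E\|\hat m_R\|^2\lesssim U$ and $\mathbb E\|\epsilon_R\|^2\lesssim(c/\kappa)^2S+\eta d\Sigma^2$;*

*(b) $\mathbb E\|(K_R-1)\hat m_R\|^2\lesssim\omega(1+\omega)U$.*

*Proof.* (a) We have

$$\epsilon_t=(1-\eta_t)(\epsilon_{t-1}+\nabla_{t-1}-\nabla_t)+\eta_t(g_t-\nabla_t),$$

where the first term is absent for $t=1$. The second term has conditional mean zero, and $\|\nabla_t-\nabla_{t-1}\|\le La\|\hat m_{t-1}\|$. With $\epsilon_0=0$, Young's inequality, (2) and (3) give

$$\mathbb E\|\epsilon_t\|^2\le\beta\,\mathbb E\|\epsilon_{t-1}\|^2+\frac{L^2a^2}\eta\mathbb E\|\hat m_{t-1}\|^2+C\eta_t^2d\Sigma^2.$$

Averaging over $t$ yields $\mathbb E\|\epsilon_R\|^2\le(c/\kappa)^2\mathbb E\|\hat m_R\|^2+C'\eta d\Sigma^2$. Both claims follow from $\|\hat m_t\|^2\le2\|\nabla_t\|^2+2\|\epsilon_t\|^2$ and $c\le1/2$.

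(b) Multiply the coordinatewise bounds $\hat v_t\le\beta_2\hat v_{t-1}+g_t^2$ and $\hat m_t^2\le\hat m_{t-1}^2+\eta_tg_t^2$. By (2) and (3),

$$\mathbb E_tg_{t,i}^2\lesssim\Gamma^2,\qquad\mathbb E_tg_{t,i}^4\lesssim\Gamma^2\Sigma^2,\qquad\mathbb E\hat v_{t,i}\lesssim\Sigma^2.$$

So $Y_t=\mathbb E\sum_i\hat v_{t,i}\hat m_{t,i}^2$ satisfies

$$Y_t\le\beta_2Y_{t-1}+C\Gamma^2\big(\mathbb E\|\hat m_{t-1}\|^2+\eta_td\Sigma^2\big).$$

Average over $t$, use (a), and divide by $\delta^2$. □

The next lemma is needed only when $\chi=0$. It shows that an envelope can be chosen before the directions that dominate the momentum are drawn.

**Lemma B.3 (Localization).** *Suppose $\eta N\ge C_0\log^4N$. Put $J=\lceil\eta^{-1}\log N\rceil$ and $s(t)=\max\{1,t-J\}$. There are matrices $H_t$, determined by $\theta_{s(t)}$, with $0\preceq H_t\preceq LI$ and $\operatorname{Tr}H_t\le Lr$, such that the following holds with probability at least $1-N^{-5}$: for every $t\le T$, $\nabla^2f\preceq H_t$ on the segment $[\theta_t,\theta_{t+1}]$.*

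*Proof.* For large $C_0$, the hypothesis forces $N\ge8$ and $T\le N^2$.

Let $\rho(x)$ be the supremum of the radii of open balls about $x$ on which $f$ has an envelope, capped at $aN\Gamma$. Inclusion of balls shows that $\rho$ is $1$-Lipschitz. Assumption 1 gives, for every minibatch,

$$\rho_t:=\rho(\theta_t)\ge aN\ell_t/2>0.\tag{4}$$

Take $H_t$ to be an envelope of $f$ on the closed ball of radius $\rho_{s(t)}/2$ about $\theta_{s(t)}$. For a measurable choice, enumerate the rational balls that have envelopes and use the first one containing this ball.

Put $M_t=\hat m_t/\eta_t=\sum_{j\le t}\beta^{t-j}g_j$ and $\lambda=1/(24\log N)$. Let $\tau$ be the first $t\le T$ with $a\|M_t\|>\lambda\rho_t$, or $T+1$ if there is none. For $j<\tau$ we have $\|\theta_{j+1}-\theta_j\|\le\lambda\eta_j\rho_j$. Over at most $J+1$ consecutive indices in $[1,T]$,

$$\sum_j\eta_j\le\eta(J+1)+1+\log T\le6\log N.$$

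Induction on $t$ therefore gives

$$\|\theta_t-\theta_s\|\le\tfrac12\rho_s\quad\text{and}\quad\tfrac12\rho_s\le\rho_t\le\tfrac32\rho_s\qquad\text{for }s\le t\le\min\{\tau,s+J+1\}.\tag{5}$$

It remains to show that $\mathbb P(\tau\le T)\le N^{-5}$.

Fix $t\le T$ and $s=s(t)$. On $\{\tau=t\}$ we have $a\|M_t\|>\lambda\rho_s/2$. The terms with $j<s$, if there are any, contribute at most

$$a\beta^J\|M_{s-1}\|\le2\lambda\rho_s/N\le\lambda\rho_s/4.$$

Hence $\tau=t$ implies $\|Z\|>\lambda/4$, where

$$Z=\sum_{j=s}^t\beta^{t-j}\,\mathbf 1\{\tau\ge j\}\,\frac{ag_j}{\rho_s}.$$

The event $\{\tau\ge j\}$ is known before step $j$. On it, (4) and (5) give $a\ell_j/\rho_s\le3/N$. Since $\|\nabla_j\|\le\mathbb E_j\ell_j$, the conditional means of the summands total at most $3/(\eta N)$ in norm. Apply (2) and the martingale moment bound to the centered summands, using $d\le N$:

$$\|Z\|_{L^k}\lesssim\frac1{\eta N}+\frac k{\sqrt{\eta N}}.$$

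For $k=7\log N$ and large $C_0$, this gives $\|Z\|_{L^k}\le\lambda/(4\mathrm e)$. By Markov's inequality, $\mathbb P(\tau=t)\le N^{-7}$. Sum over $t\le T\le N^2$. □

**Lemma B.4 (Curvature).** *Define*

$$Q_t=\max\big\{\langle\nabla_t-\nabla f(\theta),y\rangle:\ \theta\in[\theta_t,\theta_{t+1}],\ y\in\{\hat m_t,q_t\}\big\}\ge0.$$

*Then $\dfrac\kappa\eta\,\mathbb EQ_R\lesssim cS+(\kappa+\chi)\eta\Sigma^2$.*

*Proof.* Smoothness gives $Q_t\le aL\|\hat m_t\|^2$. With Lemma B.2(a), this settles the case $\chi=d/r$.

Let $\chi=0$, and write $\|x\|_H^2=x^\top Hx$. On the event of Lemma B.3, $\nabla_t-\nabla f(\theta)=a'Aq_t$, where $0\le a'\le a$ and the averaged Hessian $A$ satisfies $-LI\preceq A\preceq H_t$. Polarization gives

$$4y^\top Aq_t\le\|y+q_t\|_{H_t}^2+L\|y-q_t\|^2.$$

For both choices of $y$, it follows that

$$Q_t\le2a\big(\|\hat m_t\|_{H_t}^2+L\|\hat m_t-q_t\|^2\big).\tag{6}$$

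Off that event, use $Q_t\le2G\|\hat m_t\|$ and $\mathbb E\|\hat m_t\|^2\lesssim d\Sigma^2$. By Cauchy–Schwarz, the contribution to $\mathbb EQ_t$ is $\lesssim\Sigma^2\sqrt d\,N^{-5/2}\le\eta^2\Sigma^2$.

For the first term of (6), split

$$\hat m_t=\sum_{j\le t}w_{tj}\nabla_j+\sum_{j<s(t)}w_{tj}(g_j-\nabla_j)+\sum_{j=s(t)}^tw_{tj}(g_j-\nabla_j).$$

The expected squared $H_t$-seminorms of these sums are bounded as follows.

- The first is at most $Lb_t$, by Jensen's inequality.
- The second is $\lesssim L\eta_t\Sigma^2$, by $H_t\preceq LI$, orthogonality, and $w_{tj}\le\eta_t/N\le\eta_t/d$.
- The third is $\lesssim Lr\eta_t\Sigma^2$. Indeed, $H_t$ is known before step $s(t)$, so the cross terms vanish and (2) applies to each eigenvector of $H_t$.

By (1), $\mathbb E\|\hat m_R\|_{H_R}^2\lesssim L(S+r\eta\Sigma^2)$.

For the second term of (6), the bound $1-1/K_t\le\min\{1,K_t-1\}$ and Lemma B.2 give

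$$\mathbb E\|\hat m_R-q_R\|^2\lesssim\min\{1,\omega\}\,U\le S+\kappa\eta\Sigma^2.$$

Substitute both estimates and $aL=c\eta/(\kappa r)$ into (6). □

**Proof of Main Theorem.**

*Descent.* The mean value theorem gives $f(\theta_{t+1})\le f(\theta_t)-a\langle\nabla_t,q_t\rangle+aQ_t$. Telescoping,

$$\mathbb E\langle\nabla_R,q_R\rangle\le\frac\Delta{aT}+\mathbb EQ_R.\tag{7}$$

*Alignment.* Put $x_t=\mathbb E\langle\nabla_t,\hat m_t\rangle$. Since $\mathbb E_tg_t=\nabla_t$, we have $x_1=b_1$ and, for $t\ge2$,

$$x_t\ge(1-\eta_t)(x_{t-1}-\mathbb EQ_{t-1})+\eta_t\,\mathbb E\|\nabla_t\|^2.$$

The sequence $b_t$ satisfies the same recursion with equality and without $Q$. Hence $b_t-x_t\le\sum_{j<t}\beta^{t-j}\mathbb EQ_j$, and (1) gives

$$S\le\mathbb E\langle\nabla_R,\hat m_R\rangle+\frac{\mathbb EQ_R}\eta+\eta G^2.\tag{8}$$

*Preconditioner.* For real $x,m$ and $K,\Omega\ge1$,

$$xm\Big(1-\frac\Omega K\Big)\le\frac{\Omega-1}4(m-x)^2+\frac{x^2}4+\frac{(K-1)^2m^2}{\Omega^2}.\tag{9}$$

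If $K\le\Omega$, this follows from $-xm\le(m-x)^2/4$. If $K>\Omega$, it follows from $0<1-\Omega/K\le(K-1)/\Omega$ and Young's inequality.

Take $\Omega=1+W\omega$, where $W\ge1$ is chosen below. Apply (9) to each coordinate of $(\nabla_R,\hat m_R,K_R)$, and combine the result with (7) and (8):

$$\frac34S\le\frac{\Omega\Delta}{aT}+\Big(\Omega+\frac1\eta\Big)\mathbb EQ_R+\frac{W\omega}4\mathbb E\|\epsilon_R\|^2+\frac{\mathbb E\|(K_R-1)\hat m_R\|^2}{\Omega^2}+\eta G^2.$$

We have $\Omega+1/\eta\le3W\kappa/\eta$ and $\omega(1+\omega)/\Omega^2\le\min\{\omega,1/W\}$. Since $\omega d=\kappa$, Lemmas B.2 and B.4 give

$$\frac34S\le\frac{\Omega\Delta}{aT}+C\Big(Wc+\frac1W\Big)S+CW(\kappa+\chi)\eta\Sigma^2,$$

with an absolute constant $C\ge1$ that does not depend on $W$ or $c$. Choose $W=4C$ and $c_0=1/(4CW)$, and absorb $S/2$ into the left side. Because $1/(aT)\le\eta\kappa Lr/c$,

$$S\lesssim\eta\Big[\frac{\Delta\kappa Lr}c(1+\omega)+(\kappa+\chi)\Sigma^2\Big].$$

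Finally, $\mathbb E\|\nabla\mathcal L(\theta_R)\|^2\le2S+2\nu^2$. This proves Theorem 1 and Corollary 1. □

## C Proof of Proposition 1

Fix a smooth function $\psi$ equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. With $\varrho=\mu\sqrt d$, take a single sample and set

$$F(x)=\psi(\|x\|^2)\big[x_1(1-\|x\|^2)-6\|x\|^2\big],\qquad\mathcal L(\theta)=\varrho^2F(\theta/\varrho),\qquad\theta_1=0.$$

The function $F$, its gradient and its Hessian are bounded by absolute constants. So (C-1) and (C-2) hold with an absolute $L$ and with $\sigma=0$.

On the unit sphere $F=-6$, so every finite difference at the origin vanishes. Hence $g_t=0$ and $\theta_t=0$ for all $t$, and (C-3) holds with $\zeta=0$.

The Hessian of $x_1\|x\|^2$ has norm at most $6\|x\|$. Thus $\mathcal L$ is concave on the ball of radius $2\varrho$, where $Le_1e_1^\top$ is an envelope with $r=1$. For small $1-\beta_1$, this ball contains the ball of Assumption 1.

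Since $\nabla F(0)=e_1$, we have $\|\nabla\mathcal L(\theta_t)\|^2=\varrho^2=\mu^2d$ for every $t$. □
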